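# How many normalizers does unbiased softmax optimization need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sum formulation of Fagan and Iyengar rewrites the softmax log-likelihood exactly as a minimum of a sum of convex terms. Each term involves at most two of the $K$ classes, at the price of one auxiliary variable for each of the $N$ datapoints. We determine how far this price can be lowered.

If each term may involve $m$ classes, then $\lceil N/m\rceil$ auxiliary variables suffice. Conversely, for every dataset in general position in $\mathbb R^D$ with $m=o(K\min\{1,D/N\})$, every formulation with convex terms needs $(1-o(1))N/m$ of them. This holds even if the terms are nonsmooth, depend arbitrarily on the data, and reproduce the likelihood only up to a uniformly bounded error.

We also show that saving variables makes sampling noisier, where noise is the relative second moment of a sampled Bregman divergence. Suppose that $N=O(D)$, $m=o(K)$, and $b\le m$ divides $N$. Then, for data in general position, the least noise of an exact differentiable formulation with $N/b$ variables whose minimum is attained is $(K/m)^{(1+o(1))b}$.

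## 1 Introduction

The softmax model gives a covariate $x\in\mathbb R^D$ the label $k\in[K]=\{1,\dots,K\}$ with probability proportional to $e^{x^\top w_k}$. For data $\{(y_i,x_i)\}_{i=1}^N$, the negative log-likelihood of $W=[w_1,\dots,w_K]$ is $\Phi(W)-\sum_i x_i^\top w_{y_i}$, where
$$\Phi(W)=\sum_{i=1}^N\log\sum_{k=1}^K e^{x_i^\top w_k}.\tag{1}$$
The label terms split over the classes, as does a ridge penalty. Only $\Phi$ couples the classes, and it makes a stochastic gradient cost $O(KD)$.

Surrogates such as one-vs-each (Titsias, 2016) remove the coupling by changing the objective. Lin et al. (2025) show that sampled estimators of the softmax must be biased. Raman et al. (2016) and Fagan and Iyengar (2018) avoid the bias by applying
$$\log Z=\min_{u\in\mathbb R}\,\{u-1+e^{-u}Z\}\tag{2}$$
to each datapoint. This gives a jointly convex double sum over datapoints and classes, on which a step of stochastic gradient descent (SGD) costs $O(D)$. Fagan and Iyengar find that the choice of double sum matters in practice, and they ask which member of a one-parameter family is best.

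Every member of that family has $N$ auxiliary variables. So does the formulation used by SCENT (Wei et al., 2026), and so does the softplus approximation of Gladin et al. (2025) when it is applied to (1). Keeping these variables up to date is costly on large datasets, which led Wei et al. (2025) to replace them by a neural network. In this paper we ask how small *any* convex formulation can be.

We know of no published lower bound for this question. The closest results concern other models.

- Abelson (1980) bounds smooth two-party communication by the rank of a mixed Hessian. His argument applies to exact smooth formulations with one class per term.
- Emdin et al. (2022), using the coding lemma of Paturi et al. (1999), prove that a CNF encoding of the parity of $n$ bits with $s$ auxiliary bits needs clauses of width $n/(s+1)$. Our trade-off has the same shape. Their proof enumerates the values of the auxiliary bits, which is not possible for real variables.
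- For polytopes, Conforti et al. (2017) trade auxiliary variables against the number of inequalities, and Dey et al. (2014) study sparse inequalities in extended formulations. We place no limit on the number of terms, and each term may involve all the auxiliary variables.

Our contributions are as follows. The lower bounds assume data in general position. They concern formulations, and are not bounds on running time.

1. We give exact convex formulations with $m$ classes per term and $\lceil N/m\rceil$ variables (Section 2.3).
2. We prove that $N/m$ is asymptotically optimal, including the constant, when $m=o(K\min\{1,D/N\})$, even if a bounded error is allowed (Section 3.1).
3. We prove that the sampling noise of exact differentiable formulations with attained minima grows exponentially in the number of datapoints per variable. The exponent is sharp when $N=O(D)$ and $m=o(K)$ (Section 3.2).
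4. We prove the weaker bound $N/(2^m-1)$ for exact smooth formulations when $K\ge(m+1)(2\lceil N/D\rceil+2)$. It needs neither convexity nor large weights (Section 3.3).

## 2 Convex formulations

### 2.1 Width and size

A **formulation** is a finite sum
$$f(W,u)=\sum_j f_j(W,u),\qquad u\in\mathbb R^r,$$
of jointly convex functions with values in $\mathbb R\cup\{+\infty\}$, where $f_j$ depends on $W$ only through the columns in a set $S_j\subseteq[K]$. Its **size** is $r$. It has **width** $m\ge1$ if $|S_j|\le m$ for all $j$. The terms may depend on the data in any way, and they may encode constraints.

The formulation has **error $\varepsilon$ up to radius $R$** if
$$\Big|\inf_u f(W,u)-\Phi(W)\Big|\le\varepsilon\qquad\text{whenever }\max_k\|w_k\|_2\le R.$$
It is **exact** if $\inf_uf(W,u)=\Phi(W)$ for all $W$.

Up to affine terms, the unregularized double sum of Fagan and Iyengar is exact with width 2 and size $N$. That of Raman et al. is exact with width 1 and size $N$.

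Exactness is forced if one $f$ must give the right minimizers for all soft labels. Indeed, each $W$ minimizes the loss when the labels are its own softmax probabilities. So $\nabla\Phi(W)$ must be a subgradient of $\inf_u f$ at every $W$, and the two functions differ by a constant.

### 2.2 Sampling noise

SGD draws an index $j$ from a fixed distribution $\nu$ with all $\nu_j>0$, and uses $f_j/\nu_j$ in place of $f$. The variance of the gradient changes when $u$ is rescaled, so we compare formulations by an affine-invariant quantity.

Call a formulation **regular** if it is exact, its terms are finite and differentiable, and the infimum over $u$ is always attained. Call $\theta=(W,u)$ **tight** if $f(\theta)=\Phi(W)$. Let
$$B_j(\theta,\theta')=f_j(\theta)-f_j(\theta')-\langle\nabla f_j(\theta'),\theta-\theta'\rangle\ \ge 0$$
be the Bregman divergence of $f_j$, and let $B=\sum_jB_j$. The **noise** is
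$$\rho=\sup\ \frac{\mathbb E_{j\sim\nu}\big[(B_j(\theta,\theta')/\nu_j)^2\big]}{B(\theta,\theta')^2},\tag{3}$$
where the supremum is over tight pairs with $B(\theta,\theta')>0$.

Thus $\rho$ measures how well a sampled term estimates the curvature of $f$ when the auxiliary variables are already optimal. If $Mf-f_j/\nu_j$ is convex for every $j$, then $B_j/\nu_j\le MB$ and hence $\rho\le M$. A lower bound on $\rho$ therefore also bounds the smoothness of the sampled terms relative to $f$.

### 2.3 Sharing a normalizer

A sum of logarithms is the logarithm of a product. Applying (2) to a whole block $G$ of datapoints gives
$$\sum_{i\in G}\log\sum_{k}e^{x_i^\top w_k}=\min_{u}\Big\{u-1+\sum_{(k_i)\in[K]^G}\exp\Big(\sum_{i\in G}x_i^\top w_{k_i}-u\Big)\Big\}.\tag{4}$$
Each exponential is convex and involves at most $|G|$ classes.

**Proposition 1.** *For any dataset and any integers $1\le b\le m\le K$, there is a regular formulation of width $m$ and size $\lceil N/b\rceil$ whose noise under uniform sampling is at most $(eK/m)^b$.*

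*Proof.* See Appendix A. ∎

Sampling a single block and a single tuple in (4) gives an unbiased gradient in time $O(bD)$. In particular, the number of variables used by Fagan and Iyengar can be halved while keeping two classes per term and $O(D)$ work per iteration.

## 3 Lower bounds

We say that the data are in **general position** if $D\ge2$ and any $D$ or fewer of the covariates are linearly independent. For $D\geq 2$ this holds almost surely when the covariates have a joint density. All logarithms are natural.

### 3.1 Number of auxiliary variables

**Proposition 2.** *Let the data be in general position, and let the integers $n,q$ satisfy*
$$1\le n\le N,\qquad q>10m,\qquad 2q\lceil n/D\rceil+2\le K.\tag{5}$$
*There is a constant $c$, depending only on the covariates, such that every formulation of width $m$ with error $\varepsilon$ up to radius $c\,q^2\sqrt n\,(\varepsilon+N\log K)$ has size*
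$$r\ \ge\ \frac nm\cdot\frac{(1-10m/q)^2}{1+1/\log(q/m)}.$$
*If moreover $q\ge25mn^3$, then $r\ge\lceil n/m\rceil$.*

*Proof.* See Appendix E, which uses the lemmas of Appendices B–D. ∎

Let $r^*$ be the least size of a formulation of width $m$ whose error is bounded uniformly in $W$. For data in general position, Propositions 1 and 2 have three consequences.

- **Asymptotic value.** Take $n=N$ and $q$ as large as (5) allows. If $m=o(K\min\{1,D/N\})$, then $q/m\to\infty$ and
$$(1-o(1))\,N/m\ \le\ r^*\ \le\ \lceil N/m\rceil.$$
- **Exact value.** If $K\ge50mN^3\lceil N/D\rceil+2$, then $r^*=\lceil N/m\rceil$.
- **Arbitrary $N$.** If $K\ge40m+2$, take $q=20m$ and $n=\min\{N,D\lfloor(K-2)/(40m)\rfloor\}$. This gives
$$r^*\ge\frac1{6m}\min\Big\{N,\frac{KD}{84m}\Big\}.$$
Size $KD$ is always achievable: use the term $\Phi(U)$ and one constraint $u_k=w_k$ for each class. So $r^*=\Theta(\min\{N,KD\})$ for fixed $m$.

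The proof starts from Yannakakis's (1991) idea of distributing the slack of valid inequalities over the parts of a lifted description. Assign a random class $k_i$ to each datapoint, and consider the inequality $\Phi(W)\ge\sum_ix_i^\top w_{k_i}$. Lowering the assigned logit of datapoint $i$ creates slack, and we choose a term $j$ in proportion to its share of that slack. Let $H_{il}$ be the excess probability that this term involves the class assigned to datapoint $l$.

We show that $H$ has nearly unit diagonal on average and is close to a matrix of rank at most $r$. A set of $m$ classes carries little information about the assignment, so each row of $H$ has squared norm at most about $m$. These facts force $r\gtrsim N/m$.

### 3.2 The cost in noise

**Proposition 3.** *Let the data be in general position, and let $q$ satisfy (5) with $n=N$. Every regular formulation of width $m$ and size $1\le r\le N$ has, under every sampling distribution $\nu$,*
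$$\log\rho\ \ge\ \Big(1-\frac{10m}q\Big)^2\,\frac Nr\,\log\frac qm.$$

*Proof.* See Appendix E. ∎

Suppose that $K/m\to\infty$ and $\lceil N/D\rceil=(K/m)^{o(1)}$. The largest admissible $q$ then satisfies $\log(q/m)\sim\log(K/m)$. So for every $b\le m$ that divides $N$, the least noise at size $N/b$ is
$$\rho=(K/m)^{(1+o(1))\,b}.$$
Halving the number of variables essentially squares the noise. To keep the noise at the level $(K/m)^{1+o(1)}$ that $N$ variables achieve, one needs $(1-o(1))N$ variables. In this sense the choice of one variable per datapoint is optimal.

### 3.3 Local formulations

Proposition 2 examines a formulation at large weights. For exact smooth formulations, a weaker bound holds on every open set.

**Proposition 4.** *Let the data be in general position and let $K\ge(m+1)(2\lceil N/D\rceil+2)$. Let $f=\sum_jf_j$ have width $m$, size $r$ and $C^\infty$ terms, which need not be convex. Suppose that, on some nonempty open set of matrices $W$, a $C^\infty$ map $u(W)$ satisfies*
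$$\nabla_uf(W,u(W))=0\qquad\text{and}\qquad f(W,u(W))=\Phi(W).$$
*Then $r\ge N/(2^m-1)$.*

*Proof.* See Appendix F. ∎

For width 2 this gives $r\ge N/3$. Since convexity is not required, the same bound holds when a ridge penalty is added to $\Phi$.

## 4 Conclusion

For data in general position with $m=o(K\min\{1,D/N\})$, convex formulations of the softmax with $m$ classes per term need about $N/m$ auxiliary variables, and multiplying normalizers attains this. When $N=O(D)$, the same construction also has the best noise exponent among regular formulations.

Propositions 2 and 3 require each term to be convex, so they do not cover normalizers predicted by a neural network. Proposition 2 also requires accuracy at polynomially large logits. We do not know whether far fewer variables suffice when the logits are $O(\log K)$ and a constant error per datapoint is tolerated. The optimal dependence on $m$ when $N\gg KD/m$ also remains open.

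## Appendix A. Proof of the upper bound

Split the data into $\lceil N/b\rceil$ blocks of size at most $b$, and sum (4) over the blocks. This gives an exact smooth $f$ whose minimum over $u$ is attained.

Index the terms by the $m$-subsets $S\subseteq[K]$, and share the affine part of $f$ equally among them. Share each exponential that involves $h\le b$ distinct classes equally among the $\binom{K-h}{m-h}$ sets containing those classes. For uniform $\nu$, its coefficient in $f_S/\nu_S$ is either zero or
$$\binom Km\Big/\binom{K-h}{m-h}=\binom Kh\Big/\binom mh\le(eK/m)^b.$$
Hence $(eK/m)^bf-f_S/\nu_S$ is convex, and $\rho\le(eK/m)^b$. ∎

## Appendix B. Test points and slacks

We first find weights at which each of $n$ datapoints has $q$ tied top classes, and these tied logits can be moved independently.

**Lemma 1.** *Let the data be in general position, $1\le n\le N$, $q\ge1$ and $2q\lceil n/D\rceil+2\le K$. Then there exist:*

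- *a set $I$ of $n$ datapoints;*
- *sets $C_1,\dots,C_N\subseteq[K]$, any two equal or disjoint, with $|C_i|=q$ for $i\in I$ and $|C_i|=1$ otherwise;*
- *numbers $h_i$, and an affine map $z\mapsto W(z)$ on arrays $z=(z_{ik})_{i\in I,k\in C_i}$, in which $z_{ik}$ affects only column $k$.*

*Set $z_{ik}=0$ for $i\notin I$. Whenever $\|z\|_\infty\le1$, these objects satisfy*
$$x_i^\top w_k(z)=h_i+z_{ik}\quad(k\in C_i),\qquad x_i^\top w_k(z)<h_i-1\quad(k\notin C_i),$$
*and $\|w_k(z)\|_2\le c_X$, where $c_X$ depends only on the covariates.*

*Proof.* No covariate is zero and no two are parallel. So we can choose $v_0$ with all $v_0^\top x_i\neq0$, and then $v$ such that the ratios $v^\top x_i/v_0^\top x_i$ are distinct. Let $I$ consist of the $n$ datapoints with the smallest ratios.

Put $L=\lceil n/D\rceil$. Choose thresholds $\tau_1<\dots<\tau_L$, none equal to a ratio, so that exactly the ratios of $I$ lie below $\tau_L$ and each of the $L$ intervals below $\tau_L$ contains at most $D$ ratios. Put $v_p=v-\tau_pv_0$ for $1\le p\le L$.

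Group the datapoints into cells by their sign patterns $\sigma(i)=(\operatorname{sign}v_p^\top x_i)_{p=0}^L$. A pattern records exactly the sign of $v_0^\top x_i$ and the interval containing the ratio. So $I$ is a union of at most $2L$ cells, each with at most $D$ datapoints, and there are at most two other cells. For $\bar v_\sigma=\sum_p\sigma_pv_p$ we have
$$x_i^\top\bar v_{\sigma(i)}=\sum_p|v_p^\top x_i|>\max\{0,\,x_i^\top\bar v_\sigma\}\qquad\text{for all }\sigma\ne\sigma(i).$$

Give each cell in $I$ its own $q$ classes, and each other cell its own single class. Let $C_i$ be the set of classes of the cell containing $i$. For $i\in I$, linear independence gives a vector $x_i^*$ with $x_l^\top x_i^*=\mathbf 1[l=i]$ for all $l$ in that cell. For a class $k$ of the cell with pattern $\sigma$, put
$$w_k(z)=\Lambda\bar v_\sigma+\sum_{i\in I:\ \sigma(i)=\sigma}z_{ik}\,x_i^*.$$
Put $w_k(z)=0$ for the unused classes.

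The claims hold with $h_i=\Lambda x_i^\top\bar v_{\sigma(i)}$ once $\Lambda$ is large. The required $\Lambda$ and the resulting bound on the column norms depend only on the covariates and on $n$. Taking the maximum over $n\le N$ gives $c_X$. ∎

In Appendices B–E we assume (5) and fix the objects of Lemma 1. Set
$$\eta=\frac1{20q^2\sqrt n},\qquad t=\frac{2\varepsilon+1+N\log K}{\eta}.$$
The **test points** are the matrices $W^a=tW(z^a)$, where $z^a$ is one of
$$z^0=0,\qquad z^{ik}=-e_{ik},\qquad z^i=-\sum_{k\in C_i}e_{ik}\qquad(i\in I,\ k\in C_i).$$
Here $e_{ik}$ is the array with a single 1, in position $(i,k)$.

An **assignment** is a tuple $\kappa=(k_1,\dots,k_N)\in\prod_iC_i$. It defines a linear function $\ell_\kappa(W)=\sum_ix_i^\top w_{k_i}$, and $\ell_\kappa\le\Phi$. Put $\delta(ik,\kappa)=\mathbf 1[k_i=k]$ and $\delta(0,\kappa)=\delta(i,\kappa)=0$. A log-sum-exp exceeds its largest logit by at most $\log K$, so Lemma 1 gives
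$$0\le\Phi(W^a)-\ell_\kappa(W^a)-t\,\delta(a,\kappa)\le N\log K.\tag{6}$$

**Lemma 2.** *Let $f$ have error $\varepsilon$ up to radius $tc_X$. Possibly after adding zero terms of width 1, there are points $\theta^a=(W^a,u^a)$ and affine functions $\ell_{j,\kappa}(W,u)$, depending on $W$ only through the columns in $S_j$, such that the numbers*
$$\Gamma_j(a,\kappa)=\frac{f_j(\theta^a)-\ell_{j,\kappa}(\theta^a)}t$$
*satisfy*
$$\Gamma_j(a,\kappa)\ge0,\qquad\Big|\sum_j\Gamma_j(a,\kappa)-\delta(a,\kappa)\Big|\le\eta.\tag{7}$$
*If $f$ is regular, no terms need be added, and one can arrange that $t\,\Gamma_j(a,\kappa)=B_j(\theta^a,\theta^\kappa)$ for tight points $\theta^a,\theta^\kappa$.*

*Proof.* Add zero terms so that every class lies in some $S_j$. Choose $u^a$ with $f(\theta^a)\le\Phi(W^a)+\varepsilon+1$. Then every $f_j(\theta^a)$ is finite.

Fix $\kappa$. Consider the following linear program, whose variables are $(W,u)$ and one probability vector $\pi_j$ on the test points for each $j$:
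$$\min\ \sum_j\sum_a\pi_j(a)f_j(\theta^a)-\ell_\kappa(W)\quad\text{subject to}\quad\sum_a\pi_j(a)\,(W^a_{S_j},u^a)=(W_{S_j},u)\ \text{ for all }j.$$
In a feasible solution every column of $W$ has norm at most $tc_X$. By Jensen's inequality the objective is therefore at least $f(W,u)-\ell_\kappa(W)\ge-\varepsilon$. Putting all the mass on $a=0$ is feasible. By (6), the optimal value $V$ thus lies in $[-\varepsilon,\ \varepsilon+1+N\log K]$.

Dualize the displayed constraints. Strong duality gives linear functions $g_j$ of $(W_{S_j},u)$ with
$$\sum_jg_j=\ell_\kappa,\qquad\sum_j\min_a\,(f_j-g_j)(\theta^a)=V.$$
Let $\ell_{j,\kappa}=g_j+\min_a(f_j-g_j)(\theta^a)$. Then $\Gamma_j\ge0$, and
$$t\sum_j\Gamma_j(a,\kappa)-t\,\delta(a,\kappa)=\big[f(\theta^a)-\ell_\kappa(W^a)-t\,\delta(a,\kappa)\big]-V.$$
By (6), the bracket lies in the same interval as $V$. That interval has length $t\eta$, which proves (7).

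Now let $f$ be regular, and choose each $\theta^a$ to be tight. Let $\theta^\kappa$ be a tight point with weights $\omega W(z)$, where $\omega>0$ and $z_{ik}=\mathbf 1[k=k_i]$ for $i\in I$. Let $\ell_{j,\kappa}$ be the tangent plane of $f_j$ at $\theta^\kappa$.

The function $f-\Phi$ is nonnegative and vanishes at $\theta^\kappa$, so its gradient vanishes there. Hence $\sum_j\ell_{j,\kappa}$ is the tangent plane of $\Phi$ at $\omega W(z)$, namely
$$W\mapsto\sum_{i,k}p_{ik}\,(x_i^\top w_k-\log p_{ik}),$$
where $p_{ik}$ are the softmax probabilities at $\omega W(z)$. Each $k_i$ is the unique top class of datapoint $i$ at $W(z)$, so this plane tends to $\ell_\kappa$ as $\omega\to\infty$. Since $N\log K<t\eta$, (6) gives (7) for large $\omega$. ∎

## Appendix C. The rank bound

From now on $\kappa$ is uniformly distributed, so its coordinates are independent. For $i\in I$ define
$$P_i(j\mid\kappa)=\frac{\Gamma_j(ik_i,\kappa)}{\sum_{j'}\Gamma_{j'}(ik_i,\kappa)}.$$
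Let $\Pr_i$ and $\mathbb E_i$ refer to the resulting joint law of $(\kappa,j)$. Applying (7) separately for $k=k_i$ and for $k\neq k_i$ gives
$$\sum_j\Big|\Gamma_j(ik,\kappa)-\mathbf 1[k_i=k]\,P_i(j\mid\kappa)\Big|\le\eta.\tag{8}$$
Define the $n\times n$ matrix
$$H_{il}=\Pr\nolimits_i[k_l\in S_j]-\mathbb E_i|S_j\cap C_l|/q\qquad(i,l\in I).$$
Write $\lambda_j(\kappa)\in\mathbb R^r$ for the gradient of $\ell_{j,\kappa}/t$ with respect to $u$.

The next lemma says that the term chosen for datapoint $i$ usually involves the class $k_i$.

**Lemma 3.** *If $r\le n$, then $\operatorname{tr}H\ge n(1-9m/q)-16mnq\eta$.*

*Proof.* Fix $T\subseteq[K]$. For $i\in I$ and $k\in C_i\setminus T$, define the following functions of $\kappa$:
$$\varphi_{ik}=\mathbf 1[k_i=k]\sum_{j:\,S_j\subseteq T}P_i(j\mid\kappa),\qquad\psi_{ik}=\sum_{j:\,S_j\subseteq T}\big(\Gamma_j(ik,\kappa)-\Gamma_j(0,\kappa)\big).$$
By (7) and (8), $|\varphi_{ik}-\psi_{ik}|\le2\eta$. The matrices $W^{ik}$ and $W^0$ agree on the columns in $T$, so
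$$\psi_{ik}(\kappa)=\text{const}-\Big\langle\sum_{j:\,S_j\subseteq T}\lambda_j(\kappa),\ u^{ik}-u^0\Big\rangle.$$
Hence all the functions $\psi_{ik}-\mathbb E\psi_{ik}$ lie in a single space of mean-zero functions, of dimension at most $r$. Let $\Pi$ be the orthogonal projection onto this space in $L^2(\kappa)$.

Put $\chi_{ik}=\mathbf 1[k_i=k]-1/q$. By independence, every function $g$ of $\kappa$ satisfies
$$\sum_{i\in I}\sum_{k\in C_i}\langle g,\chi_{ik}\rangle^2=\frac1q\sum_{i\in I}\operatorname{Var}\big(\mathbb E[g\mid k_i]\big)\le\frac{\|g\|^2}q.$$
Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_{i,k}\|\Pi\chi_{ik}\|^2\le r/q$.

Now drop the subscripts $ik$. The function $\chi-\Pi\chi$ is orthogonal to $\psi$ and has norm at most $1/2$. Also $\|\varphi\|^2\le\mathbb E\varphi$, because $0\le\varphi\le1$. Therefore
$$\Big(1-\frac1q\Big)\mathbb E\varphi=\langle\varphi,\chi\rangle=\langle\varphi,\Pi\chi\rangle+\langle\varphi-\psi,\chi-\Pi\chi\rangle\le\frac{\mathbb E\varphi}2+\frac{\|\Pi\chi\|^2}2+\eta.$$
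Since $q\ge4$, this gives $\mathbb E\varphi\le2\|\Pi\chi\|^2+4\eta$. Summing over $i$ and $k$,
$$\sum_{i\in I}\Pr\nolimits_i[S_j\subseteq T,\ k_i\notin T]\le\frac{2r}q+4nq\eta.$$

Finally, let $T$ omit each class independently with probability $1/(m+1)$. For any $k\notin S_j$, the event $\{S_j\subseteq T,\ k\notin T\}$ has probability at least
$$\frac1{m+1}\Big(\frac m{m+1}\Big)^m\ge\frac1{4m}.$$
Averaging over $T$ gives $\sum_i\Pr_i[k_i\notin S_j]\le8mr/q+16mnq\eta$. The lemma follows from $H_{ii}\ge1-\Pr_i[k_i\notin S_j]-m/q$. ∎

The next lemma uses the standard bound on the rank in terms of the trace and the Frobenius norm (see, for example, Alon, 2003).

**Lemma 4.** *If $r\le n$, then $n(1-10m/q)\le\sqrt r\,\|H\|_F$.*

*Proof.* The test points satisfy the relation
$$\sum_{k\in C_i}W^{ik}-W^i-(q-1)W^0=0,$$
and its coefficients sum to zero. Form the same combination of the slacks:
$$\gamma_{ij}(\kappa)=\sum_{k\in C_i}\Gamma_j(ik,\kappa)-\Gamma_j(i,\kappa)-(q-1)\Gamma_j(0,\kappa).$$
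Both the constant part and the $W$-part of $\ell_{j,\kappa}$ cancel. So
$$\gamma_{ij}(\kappa)=\alpha_{ij}-\langle\lambda_j(\kappa),\bar u_i\rangle,\qquad\bar u_i=\sum_{k\in C_i}u^{ik}-u^i-(q-1)u^0,$$
where $\alpha_{ij}$ does not depend on $\kappa$. By (7) and (8), $\sum_j|\gamma_{ij}(\kappa)-P_i(j\mid\kappa)|\le2q\eta$.

Let $\xi_{jl}(\kappa)=\mathbf 1[k_l\in S_j]-|S_j\cap C_l|/q$. For each fixed $j$, this function has mean zero and absolute value at most 1. By definition, $H_{il}=\mathbb E_\kappa\sum_jP_i(j\mid\kappa)\,\xi_{jl}$. So each entry of $H$ is within $2q\eta$ of
$$H'_{il}=\mathbb E_\kappa\sum_j\gamma_{ij}\,\xi_{jl}=-\Big\langle\bar u_i,\ \mathbb E_\kappa\sum_j\xi_{jl}\,\lambda_j\Big\rangle.$$
The matrix $H'$ has rank at most $r$. Its trace is at most the sum of its singular values, which is at most $\sqrt r\,\|H'\|_F$. Thus
$$\operatorname{tr}H\le\sqrt r\,\|H\|_F+(1+\sqrt r)\,2nq\eta\le\sqrt r\,\|H\|_F+4n^{3/2}q\eta.$$
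Combine this with Lemma 3, noting that $16mnq\eta+4n^{3/2}q\eta\le20mn^{3/2}q\eta=mn/q$. ∎

## Appendix D. The entropy bound

Let $d(\alpha\|\beta)$ be the Kullback–Leibler divergence between Bernoulli laws. Ordentlich and Weinberger (2005) prove that
$$d(\alpha\|\beta)\ge\frac{(\alpha-\beta)^2}{1-2\beta}\log\frac{1-\beta}\beta\qquad(0\le\alpha\le1,\ 0<\beta<\tfrac12).$$
In this range $-\log(1-\beta)\le2\beta\log2\le2\beta\log(1/\beta)$. It follows that
$$d(\alpha\|\beta)\ge(\alpha-\beta)^2\log(1/\beta).\tag{9}$$

**Lemma 5.** *Fix $i\in I$, and let $\mathcal I$ denote mutual information under $\Pr_i$. Then $\sum_lH_{il}^2$ is at most each of*
$$\text{(a)}\ \ m\Big(1+\frac1{\log(q/m)}\Big),\qquad\text{(b)}\ \ \frac{\mathcal I(\kappa;j)}{\log(q/m)},\qquad\text{(c)}\ \ m+\frac{n^2}{2q}+\frac{nm^2}{q^2}.$$

*Proof.* Let $C$ be one of the distinct sets $C_l$ with $l\in I$. Put $Y=S_j\cap C$ and $p=\Pr_i[Y\ne\emptyset]$. If $p=0$, then $H_{il}=0$ whenever $C_l=C$. Otherwise put $s=\mathbb E_i[\,|Y|\mid Y\ne\emptyset\,]$, so that $1\le s\le m$.

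For $l$ with $C_l=C$, let $\alpha_l=\Pr_i[k_l\in Y\mid Y\neq\emptyset]$. Then $H_{il}=p(\alpha_l-s/q)$. The information $\mathcal I(k_l;Y)$ is the expected divergence of the conditional law of $k_l$ from the uniform law on $C$. Discard the value $Y=\emptyset$, apply data processing to the event $k_l\in Y$, and use the joint convexity of $d$. With (9), this gives
$$\mathcal I(k_l;Y)\ \ge\ p\,d(\alpha_l\|s/q)\ \ge\ \frac{H_{il}^2}p\log\frac qs.\tag{10}$$

**(a)** The variables $k_l$ are independent, so $\sum_{l:\,C_l=C}\mathcal I(k_l;Y)$ is at most the entropy of $Y$. This entropy is at most the sum of the entropies of the $q$ indicators $\mathbf 1[k\in Y]$, whose means sum to $ps$. By concavity, it is therefore at most $ps\log(eq/(ps))$.

The function $p\mapsto p\log(eq/(ps))$ is increasing on $(0,1]$. So (10) gives
$$\sum_{l:\,C_l=C}H_{il}^2\le ps\cdot\frac{p\log(eq/(ps))}{\log(q/s)}\le ps\cdot\frac{\log(eq/s)}{\log(q/s)}\le\mathbb E_i|S_j\cap C|\,\Big(1+\frac1{\log(q/m)}\Big).$$
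Summing over the disjoint sets $C$ proves (a).

**(b)** Since $Y$ is a function of $j$, (10) gives $H_{il}^2\log(q/m)\le\mathcal I(k_l;j)$. By independence, $\sum_l\mathcal I(k_l;j)\le\mathcal I(\kappa;j)$.

**(c)** The definition of $H$ gives $H_{il}^2\le\Pr_i[k_l\in S_j]+m^2/q^2$. The number of $l\in I$ with $k_l\in S_j$ is at most $m$ plus the number of pairs $l<l'$ in $I$ with $k_l=k_{l'}$. The expected number of such pairs is at most $n^2/(2q)$. ∎

## Appendix E. Proofs of the convex lower bounds

For $r\le n$, squaring the inequality of Lemma 4 gives
$$n(1-10m/q)^2\le r\,\max_i\sum_lH_{il}^2.\tag{11}$$

*Proof of Proposition 2.* Take $c=40c_X$. Since $N\log K\geq 1$, the radius in the proposition is at least $tc_X$, so Lemma 2 applies. Both claims are trivial if $r>n$, so assume $r\le n$. The first claim follows from (11) and Lemma 5(a).

If $q\ge25mn^3$, then (11) and Lemma 5(c) give
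$$rm\ \ge\ n-\frac{20mn}q-\frac{n^3}{2q}-\frac{n^2m^2}{q^2}\ \ge\ n-\frac45-\frac1{50}-\frac1{625}\ >\ n-1.$$
Since $rm$ is an integer, $rm\ge n$. ∎

*Proof of Proposition 3.* Take $n=N$ and $\varepsilon=0$, and use the regular case of Lemma 2. Then $P_i(j\mid\kappa)=B_j/B$, evaluated at the tight pair $(\theta^{ik_i},\theta^\kappa)$. By (3), $\sum_jP_i(j\mid\kappa)^2/\nu_j\le\rho$. Hence, using Jensen's inequality in the second step,
$$\mathcal I(\kappa;j)\le\mathbb E_\kappa\sum_jP_i(j\mid\kappa)\log\frac{P_i(j\mid\kappa)}{\nu_j}\le\mathbb E_\kappa\log\sum_j\frac{P_i(j\mid\kappa)^2}{\nu_j}\le\log\rho.$$
The result follows from (11) and Lemma 5(b). ∎

## Appendix F. Proof of the local lower bound

For $m=1$ the argument is Abelson's (1980). For larger $m$, the last step is the codimension count which shows that a diagonal tensor has full geometric rank (Kopparty et al., 2020).

Split the classes into $m+1$ parts, each with at least $2\lceil N/D\rceil+2$ classes, and write $W=(W_0,\dots,W_m)$ accordingly. Let $Z_{pi}$ be the sum of $e^{x_i^\top w_k}$ over the classes $k$ in part $p$. Put $Z_i=\sum_pZ_{pi}$ and $g_{pi}=\nabla_{W_p}Z_{pi}$.

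**Choice of a base point.** Apply Lemma 1 to the classes of part $p$, with $n=N$ and $q=1$, and write $C_i=\{k_i\}$. At $W_p=\omega W(0)$, the matrix $g_{pi}/Z_{pi}$ tends to $x_ie_{k_i}^\top$ as $\omega\to\infty$. These $N$ limits are linearly independent, because $\langle x_ie_{k_i}^\top,W(z)\rangle=h_i+z_{ik_i}$.

So the Gram determinant of $g_{p1},\dots,g_{pN}$ is an analytic function that is not identically zero. It is therefore nonzero on a dense open set. Fix a point $W$ in the given open set at which all $m+1$ of these determinants are nonzero.

**Differentiation.** The hypotheses give
$$\nabla_{W_0}\Phi(W)=(\nabla_{W_0}f)(W,u(W))$$
throughout the open set. Differentiate this identity once in each of the directions $V_1,\dots,V_m$, where $V_p$ is supported on part $p$. The left side becomes
$$(-1)^m\,m!\,\sum_{i=1}^NZ_i^{-m-1}\Big(\prod_{p=1}^m\langle g_{pi},V_p\rangle\Big)\,g_{0i}.$$

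Expand the right side by the chain rule. The summand in which $u(\cdot)$ is never differentiated vanishes, because no $f_j$ involves all $m+1$ parts. Every other summand is linear in at least one of the vectors $U_Q(V)\in\mathbb R^r$. Here $\emptyset\ne Q\subseteq[m]$, and $U_Q(V)$ is the mixed derivative of $u(\cdot)$ along $(V_p)_{p\in Q}$. Both sides are polynomials in $V=(V_1,\dots,V_m)$, so the identity also holds for complex $V$.

**Dimension count.** Consider the complex variety $\{V:U_Q(V)=0\text{ for all }Q\}$. It contains $0$ and is defined by $(2^m-1)r$ equations. So it has a component of codimension at most $(2^m-1)r$.

On this variety, the linear independence of the $g_{0i}$ forces $\prod_{p=1}^m\langle g_{pi},V_p\rangle=0$ for every $i$. These conditions define a finite union of subspaces. Each subspace has codimension $N$, because the linear forms $V\mapsto\langle g_{pi},V_p\rangle$ are linearly independent. Hence $(2^m-1)r\ge N$. ∎
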